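# Joint Mutual Information Quantization is NP-hard at Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that finding the most informative joint quantization of a pair $(X,Y)$ is NP-hard even when the matrix $p(x,y)$ has rank two, so that $X$ and $Y$ are independent observations of one hidden bit. The numbers of classes are part of the input. This is needed: at rank two, dynamic programming solves both the one-sided problem and the joint problem with boundedly many classes on one side. We also show that it is NP-hard to design the two quantizers that reveal the most about the hidden bit. Both problems can be solved within additive error $\varepsilon$ in time $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ times a polynomial. Hence an exponentially small gap in the reduction is unavoidable, unless NP has subexponential algorithms.

## 1 Introduction

A *quantizer* of a discrete random variable $Y$ is a possibly random map from its symbols to $N$ classes, some of which may be empty. We write $Y_N$ for its output. *One-sided quantization* asks to maximize $I(X;Y_N)$. *Joint quantization*, also called information-theoretic co-clustering [6], quantizes the two variables separately and asks for

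$$\max\ I(X_M;Y_N). \tag{1}$$

Mumey and Gedeon [12] showed that both problems are NP-hard, using a single reduction from PARTITION. Their matrices $p(x,y)$ are diagonal, so they have full rank. We determine how far the rank can be lowered in the joint problem, and find that the two problems then behave differently.

Later hardness results concern one-sided problems. Ackermann, Blömer and Scholz [1] transferred the hardness of Euclidean $k$-means to Bregman divergences. Cicalese and Laber [4] showed that the information lost by a quantizer is hard to approximate. Bruno and Vaccaro [2] proved that the information bottleneck is NP-hard over growing alphabets. On the algorithmic side, Kurkoski and Yagi [11] solved one-sided quantization for binary $X$ by dynamic programming, using a structure theorem of Burshtein et al. [3]. Their method works for every distribution of rank two. Hardness at rank two therefore cannot be inherited from one-sided quantization.

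Rank one means independence, so rank two is the first nontrivial case. Here the conditional laws $p(\cdot|x)$ lie on a segment. Taking its two ends as $v_0,v_1$ gives the well-known factorization [5]

$$p(x,y)=\pi_0u_0(x)v_0(y)+\pi_1u_1(x)v_1(y). \tag{2}$$

Thus there is a hidden bit $W$ with law $(\pi_0,\pi_1)$ such that, given $W=w$, the variables $X$ and $Y$ are independent with laws $u_w$ and $v_w$. An example is a pair of neurons that respond independently to the presence of one stimulus. The same model gives a second natural objective,

$$\max\ I(W;X_M,Y_N). \tag{3}$$

This is two-sensor decentralized detection under logarithmic loss. The classical hardness theorem for two sensors, due to Tsitsiklis and Athans [13], concerns error probability and relies on observations that are dependent given $W$.

We show that (1) and (3) are NP-hard for distributions of the form (2), with $M=N$ part of the input (Theorem 2.3 and Corollary 2.4). To our knowledge, neither was known. For inputs of length $L$, hardness persists for additive error $2^{-L^\gamma}$, for every fixed $\gamma>0$. On the other hand, error $2^{-L^{o(1)}}$ can be reached in time $2^{L^{o(1)}}$ (Theorem 2.6).

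The difficulty in the reduction is that each symbol of a rank-two distribution carries only two numbers, and every symbol of $X$ interacts with every symbol of $Y$ through one fixed analytic function. We show that the resulting interaction between two class boundaries changes sign with their distance. We then write an arbitrary graph into these interactions by making the unwanted ones cancel.

Logarithms are natural, and input probabilities are rationals written in binary. Put $\psi(z)=z\ln z$ and

$$h(s,t)=\psi(s+t)-\psi(s)-\psi(t).$$

The function $h$ is symmetric and homogeneous of degree one, and $h(s,0)=0$. For a class $C$ of $X$, let $u_w(C)$ be its probability given $W=w$. Define $v_w(D)$ likewise for a class $D$ of $Y$. Conditional independence gives

$$I(X_M;Y_N)=H(W)-H(W|X_M)-H(W|Y_N)+H(W|X_M,Y_N), \tag{4}$$

where

$$H(W|X_M,Y_N)=\sum_{C,D}h\big(\pi_0u_0(C)v_0(D),\ \pi_1u_1(C)v_1(D)\big). \tag{5}$$

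The other two conditional entropies are the cases $N=1$ and $M=1$ of (5).

## 2 Results

### 2.1 Structure of the Optimal Quantizer

A quantizer of $X$ is an *interval quantizer* if it is deterministic and each class consists of all $x$ whose posterior $P(W=0|x)$ lies in some interval. We use the same term for $Y$, and we ignore symbols of probability zero. The first lemma is essentially from [3, 11].

**Lemma 2.1** *For a distribution of the form (2), each of (1) and (3) has an optimal solution consisting of two interval quantizers.*

**Proof.** Fix the quantizer of $Y$. Up to a constant, the objective is $\sum_C P(C)\,\Lambda(P(W=0|C))$. Here $\Lambda(s)$ is $-H(Y_N)$ for (1) and $-H(W|Y_N)$ for (3), computed under the prior $(s,1-s)$. In both cases $\Lambda$ is continuous and convex.

Given $\eta>0$, choose for each class $C$ an affine function $\ell_C\le\Lambda$ that is within $\eta$ of $\Lambda$ at the posterior of $C$. Reassign each $x$ to the first class that maximizes $\ell_C(P(W=0|x))$. This gives an interval quantizer and lowers the objective by at most $\eta$. There are finitely many interval quantizers, so one of them is at least as good as the original. Now repeat the argument for $Y$. ∎

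With one quantizer fixed, the objective is a sum over the intervals of the other. As in [11], dynamic programming then finds the best response within $2^{-b}$ in time polynomial in $L$ and $b$. This solves the one-sided problem. It also solves (1) and (3) when $\min(M,N)$ is bounded, by trying all interval quantizers on the smaller side.

### 2.2 Writing a Graph into a Fixed Kernel

The interaction between class boundaries will be governed by

$$\kappa(t)=\frac{t^{3/2}(4t-1-t^2)}{(1+t)^5},\qquad t>0.$$

Direct calculation gives $\kappa(1/t)=\kappa(t)$ and

$$\partial_\alpha\partial_\beta\,\frac{\alpha\beta}{(\alpha+\beta)^3}=2(\alpha\beta)^{-3/2}\kappa(\alpha/\beta), \tag{6}$$

$$\kappa(t)=-t^{3/2}\sum_{\nu\ge0}\binom{\nu+2}{2}^2(-t)^\nu\qquad(t<1). \tag{7}$$

Note that $\kappa$ is negative outside $[2-\sqrt3,\,2+\sqrt3]$.

Let $\Gamma$ be a simple graph on $\{1,\dots,n\}$, with $n\ge4$ even, and let $A$ be its adjacency matrix. For $\sigma\in\{\pm1\}^n$, let $\mathrm{cut}(\sigma)$ count the edges $ij$ with $\sigma_i\ne\sigma_j$. Given $R>4^n$, define the *sites*

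$$\alpha_{il}=4^lR^i\quad(1\le i,l\le n),\qquad \beta_{jr}=16^rR^j\quad(1\le j\le n,\ 1\le r\le n/2).$$

**Lemma 2.2** *From $\Gamma$ one can compute in polynomial time a perfect square $R>4^n$, positive rationals $z_{il}$ and a rational $c$ such that, for all $\sigma\in\{\pm1\}^n$,*

$$\sum_{i,l}z_{il}\Big|\sum_{j,r}\sigma_j\,\kappa(\alpha_{il}/\beta_{jr})\Big|=c+4\,\mathrm{cut}(\sigma).$$

**Proof.** Put $\varphi(t)=\sum_{r=1}^{n/2}\kappa(t/16^r)$. The inner sum is then $\sum_j\sigma_j\varphi(4^lR^{i-j})$. We first observe that

$$\operatorname{sign}\varphi(4^l)=(-1)^l\qquad(1\le l\le n). \tag{8}$$

For odd $l$, every term is negative. For even $l$, one term is $\kappa(1)=1/16$. Since $|\kappa(t)|\le\min(t,1/t)^{3/2}$, the other terms have total absolute value at most $2\sum_{d\ge1}64^{-d}=2/63<1/16$.

Let $P_i$ be the $(n-1)\times n$ matrix with entries $\varphi(4^lR^{i-j})$, with rows $j\ne i$ and columns $l$. We claim that for all large $R$:

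(a) $|\varphi(4^l)|>n\,|\varphi(4^lR^{i-j})|$ for all $l$ and all $i\ne j$;

(b) for each $i$, the $n$ maximal minors of $P_i$ are nonzero and have a common sign.

Part (a) holds because $\varphi$ tends to zero at $0$ and at $\infty$.

For (b), equation (7) and the symmetry of $\kappa$ give convergent expansions

$$\varphi(t)=\sum_{\nu\ge0}c^+_\nu\, t^{\nu+3/2}\ \text{ near }0,\qquad \varphi(t)=\sum_{\nu\ge0}c^-_\nu\, t^{-\nu-3/2}\ \text{ near }\infty.$$

No coefficient vanishes, because for each $\nu$ the contributions of the different $r$ have the same sign. Expand a maximal minor of $P_i$ multilinearly, using the first series in the rows $j>i$ and the second in the rows $j<i$. Choosing the term $\nu_j$ in row $j$ contributes

$$\Big(\prod_{j\ne i}c^{\pm}_{\nu_j}\Big)\,R^{-\sum_j|j-i|(\nu_j+3/2)}\,\det\big(4^{\,l\,e_j}\big)_{j,l},\qquad e_j=\operatorname{sign}(j-i)\,(\nu_j+3/2).$$

The determinant vanishes if two rows on the same side of $i$ have the same $\nu_j$. Among the remaining choices, the rearrangement inequality shows that $\sum_j|j-i|\nu_j$ has a unique minimizer, namely $\nu_j=n-j$ for $j>i$ and $\nu_j=j-1$ for $j<i$.

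For this choice the $e_j$ are distinct, so the determinant is a generalized Vandermonde determinant. Such a determinant is nonzero, and its sign is the same for all increasing lists of columns $l$ [10]. This term dominates as $R\to\infty$, which proves (b).

Next we bound $R$. Write $R=\rho^2$. Each minor, and each quantity $\varphi(4^l)^2-n^2\varphi(4^lR^{i-j})^2$, is a ratio of integer polynomials in $\rho$. These polynomials have degree $n^{O(1)}$ and coefficients of size $2^{n^{O(1)}}$. By Cauchy's root bound, each ratio has its limiting sign at $\rho=2^{n^{c_1}}$, for a suitable absolute integer $c_1$. Fix this $\rho$. All entries of $P_i$ are now rationals of polynomial length.

By (b) and Cramer's rule, $P_i$ has full row rank and has a null vector whose $l$-th entry has sign $(-1)^l$. Solve $P_i\zeta=(-A_{ij})_{j\ne i}$. Then add a large enough multiple of the null vector to make $\operatorname{sign}\zeta_l=(-1)^l$ for every $l$. Put $z_{il}=|\zeta_l|$. All of this takes polynomial time.

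By (8) and (a), the sum $\sum_j\sigma_j\varphi(4^lR^{i-j})$ has sign $(-1)^l\sigma_i$. Therefore

$$\sum_lz_{il}\Big|\sum_j\sigma_j\varphi(4^lR^{i-j})\Big|=\sigma_i\sum_j\sigma_j\sum_l\zeta_l\,\varphi(4^lR^{i-j})=\sum_l\zeta_l\varphi(4^l)-\sum_jA_{ij}\sigma_i\sigma_j.$$

Summing over $i$ and using $\sum_{i,j}A_{ij}\sigma_i\sigma_j=2|E(\Gamma)|-4\,\mathrm{cut}(\sigma)$ completes the proof. ∎

### 2.3 Decision Problems at Rank Two

We consider two decision problems.

**RANK-2-QUANT:** Given a joint distribution of rank two, an integer $k$ and a rational $s$, decide whether some quantizers achieve $I(X_k;Y_k)\ge s$.

**2-SENSOR-QUANT:** Given $\pi,u,v$ as in (2), an integer $k$ and a rational $s$, decide whether some quantizers achieve $I(W;X_k,Y_k)\ge s$.

We reduce from MAX CUT, which asks whether a simple graph $\Gamma$ has $\mathrm{cut}(\sigma)\ge T$ for some $\sigma$. This problem is NP-complete [7]. By adding isolated vertices, we may assume that $n\ge4$ is even.

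**Theorem 2.3** *RANK-2-QUANT is NP-hard.*

**Proof.** Apply Lemma 2.2 to $\Gamma$. The construction has one small parameter $\delta$. We write $O^*(\delta^e)$ for a quantity bounded in absolute value by $2^{n^{O(1)}}\delta^e$, where the factor does not depend on $\delta$. At the end we take $\delta=2^{-n^{c_2}}$ for a large absolute integer $c_2$, so that each $O^*(\delta)$ term below is as small as required.

The plan is as follows. Heavy symbols, called anchors, will occupy one class each. Very light symbols, called switches, will sit between consecutive anchors, at the point where they are indifferent to first order between their two neighbours. Second-order terms then decide where the switches go.

*The construction.* Let $W$ be a fair bit. We describe symbols by *coordinates* $(a,m)$, and we call $m$ the *mass* and $a/m$ the *position*. A symbol with these coordinates has

$$(u_0,u_1)=(\delta^2a,\ \delta m)\ \text{ if it belongs to }X,\qquad (v_0,v_1)=(\delta m,\ \delta^2a)\ \text{ if it belongs to }Y.$$

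Coordinates add when symbols are merged. On each side, the posterior is a strictly monotone function of the position.

Define two sets of $2n^2$ points each:

$$\mathcal A_X=\{\alpha_{il}\pm\delta\},\qquad \mathcal A_Y=\{\beta_{jr}\pm\delta\}\cup\{R^{n+1}+1,\dots,R^{n+1}+n^2\}.$$

The last $n^2$ points of $\mathcal A_Y$ serve only to equalize the sizes. The following intervals between consecutive points are called *gaps*. Each gap $e$ has a rational *amplitude* $\xi_e$.

| Side | Kind | Gap $e$ | Amplitude $\xi_e$ |
|---|---|---|---|
| $X$ | short | $[\alpha_{il}-\delta,\ \alpha_{il}+\delta]$ | $\delta^8z_{il}\,\alpha_{il}^{5/2}$ |
| $Y$ | short | $[\beta_{jr}-\delta,\ \beta_{jr}+\delta]$ | $\frac9{16}\delta^8\beta_{jr}^{5/2}$ |
| $Y$ | long | $[\beta_{jr}+\delta,\ \beta_{j,r+1}-\delta]$, for $r<n/2$ | $\delta^{12}$ |

No two gaps of $X$ touch. The gaps of $Y$ form $n$ disjoint chains, one for each $j$, in which short and long gaps alternate.

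Put $f(t)=g(t)=-h(\delta t,1)/\delta$, and define

$$F(t)=f(t)+\delta\sum_{t'\in\mathcal A_Y}h(t,t'),\qquad G(t)=g(t)+\delta\sum_{t'\in\mathcal A_X}h(t',t). \tag{9}$$

We have $f''(t)=1/t-\delta/(1+\delta t)$. Hence, on $[1,2R^{n+1}]$, each $\Phi\in\{f,g,F,G\}$ satisfies

$$\Phi''(t)=1/t+O^*(\delta),\qquad \Phi'''(t)=-1/t^2+O^*(\delta). \tag{10}$$

For a gap $e$ of $X$, choose a rational $\theta_e$ with

$$\left|\theta_e-\frac{\int_e tF''(t)\,dt}{\int_eF''(t)\,dt}\right|\le\delta^{16}. \tag{11}$$

For a gap of $Y$, use $G$ in place of $F$. The integrals are rational combinations of $1$ and logarithms of rationals, so $\theta_e$ can be computed in polynomial time.

Consider a short gap of $X$ with centre $\alpha$. By (10),

$$\int_e(t-\alpha)F''\,dt=-\frac{2\delta^3}{3\alpha^2}+O^*(\delta^4),\qquad \int_eF''\,dt=\frac{2\delta}{\alpha}+O^*(\delta^2).$$

The same estimates hold for $G$. So every short gap with centre $\alpha$ has

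$$\theta_e=\alpha-\frac{\delta^2}{3\alpha}+O^*(\delta^3). \tag{12}$$

A long gap $[\beta+\delta,16\beta-\delta]$ has $\theta_e=15\beta/\ln16+O^*(\delta)$. Thus $\theta_e$ lies at distance at least $\delta/2$ from both ends of a short gap, and at least $1$ from both ends of a long gap.

Each of $X$ and $Y$ has the following symbols.

* For each gap $e$, there is a *switch* with coordinates $2\xi_e(\theta_e,1)$.
* For each point $t$ of $\mathcal A_X$ (respectively $\mathcal A_Y$), there is an *anchor* with coordinates $(t,1)-\sum_e\xi_e(\theta_e,1)$. The sum runs over the gaps on that side that have $t$ as an endpoint.
* There are two *sure symbols*. One occurs only when $W=0$ and the other only when $W=1$. Each takes all the remaining conditional probability, which is $1-O^*(\delta)$.

This is a rational distribution of rank two and of polynomial length. The anchor at $t$ has position $t+O^*(\delta^8)$, so each switch lies strictly between the two anchors of its gap. Set $k=2n^2+2$, the number of non-switch symbols on each side.

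*Step 1: each switch joins a neighbouring anchor.* Let $p^0$ be the distribution obtained by setting all amplitudes to zero. The laws of $(W,X,Y)$ under $p$ and $p^0$ differ by $O^*(\delta^9)$ in total variation. By continuity of entropy, the two values of any fixed pair of quantizers differ by $O^*(\delta^9\ln(1/\delta))$, which is $O^*(\delta^8)$.

Under $p^0$, a pair that separates all non-switch symbols on both sides retains all of $I(X;Y)$. Suppose instead that two non-switch symbols $x,x'$ share a class $C$. Under $p^0$, each has probability at least $\delta/2$. Their posteriors differ by at least $\delta^2$, because the anchor at $t$ has posterior $\delta t/(1+\delta t)$. Since $\|v_0-v_1\|_1\ge1$, the laws $p^0(\cdot|x)$ and $p^0(\cdot|x')$ of $Y$ are at $\ell_1$ distance at least $\delta^2$. By data processing and Pinsker's inequality, the information lost under $p^0$ is at least

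$$\sum_{x''\in\{x,x'\}}p^0(x'')\,D_{\mathrm{KL}}\big(p^0(\cdot|x'')\,\|\,p^0(\cdot|C)\big)\ \ge\ \frac\delta2\cdot\frac{\delta^4}{4}=\frac{\delta^5}8.$$

The same bound holds on the side of $Y$. It exceeds the $O^*(\delta^8)$ error, so such a pair is not optimal under $p$.

By Lemma 2.1, some optimal pair therefore consists of interval quantizers with exactly one non-switch symbol in each class. In such a pair the sure symbols are alone, and each switch joins one of the two anchors of its gap. Write $\sigma_e=+1$ if the switch of $e$ joins the anchor of smaller position, and $\sigma_e=-1$ otherwise. It remains to maximize over these signs.

*Step 2: expansion in the amplitudes.* Put $\Psi=2\big(I(X_k;Y_k)-\ln2\big)/\delta^2$. The sure symbols contribute nothing to the conditional entropies in (4). By homogeneity of $h$,

$$\Psi=\sum_Cm_Cf(t_C)+\sum_Dm_D\,g(t_D)+\delta\sum_{C,D}m_Cm_D\,h(t_C,t_D). \tag{13}$$

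Here $C$ and $D$ range over the anchor classes, with masses $m_C,m_D$ and positions $t_C,t_D$.

The class of the anchor at $t$ has coordinates

$$(t,1)-\sigma_e\xi_e(\theta_e,1)+\sigma_{e'}\xi_{e'}(\theta_{e'},1),$$

where $e$ and $e'$ are the gaps immediately to the left and right of $t$. A missing gap contributes nothing. We expand (13) to second order in the variables $\sigma_e\xi_e$ around zero.

For any smooth $\Phi$, consider the function $m\,\Phi(a/m)$ at the point $(t,1)$. Its derivative in the direction $(\theta,1)$ is $\Phi(t)+(\theta-t)\Phi'(t)$. Its second derivative in the direction $(a',m')$ is $\Phi''(t)(a'-tm')^2$. Subtracting the first expression at the two ends of a gap $e$, we find that the derivative of $\sum_Cm_C\Phi(t_C)$ with respect to $\sigma_e\xi_e$ is

$$\mathcal D_e\Phi=\int_e(t-\theta_e)\,\Phi''(t)\,dt.$$

If the variables of $Y$ are zero, then (13) equals $\sum_Cm_CF(t_C)$ plus a constant. The symmetric statement holds with $G$. The nonconstant terms of the expansion are therefore as follows.

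(i) The linear terms are $\sigma_e\xi_e\mathcal D_eF$ and $\sigma_e\xi_e\mathcal D_eG$. They are $O^*(\delta^{24})$ by (11).

(ii) The remainder after the quadratic terms is $O^*(\delta^{24})$. Indeed, every amplitude is $O^*(\delta^8)$. The third derivatives of (13) are $O^*(1)$, since they involve $f$ and $g$ only through the derivatives in (10).

(iii) The square terms do not depend on the signs, because $\sigma_e^2=1$.

(iv) Two gaps $e,e'$ on the same side interact only if they share an endpoint $t$. This happens only within the chains of $Y$. The term is $S_{ee'}\sigma_e\sigma_{e'}$, where

$$S_{ee'}=G''(t)\,\xi_e\xi_{e'}\,(t-\theta_e)(\theta_{e'}-t).$$

One of the two gaps is long. The other is short, with some centre $\beta\ge16$. Hence

$$S_{ee'}\ \ge\ \frac1{4\beta}\cdot\frac9{16}\delta^8\beta^{5/2}\cdot\delta^{12}\cdot\frac\delta2\ \ge\ \delta^{21}.$$

(v) A gap $e$ of $X$ and a gap $e'$ of $Y$ contribute $\delta\,\xi_e\xi_{e'}J_{ee'}\sigma_e\sigma_{e'}$. Since $\partial_t^2\partial_{t'}^2h=2/(t+t')^3$,

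$$J_{ee'}=\int_e\int_{e'}(t-\theta_e)(t'-\theta_{e'})\frac{2}{(t+t')^3}\,dt'\,dt.$$

To evaluate $J_{ee'}$, let $e$ be a short gap with centre $\alpha$. Let $w$ be a function that is $O^*(1)$ together with its first two derivatives. Expanding $w$ to first order at $\alpha$ and using (12) gives

$$\int_e(t-\theta_e)\,w(t)\,dt=\frac{2\delta^3}{3}\Big(\frac{w(\alpha)}\alpha+w'(\alpha)\Big)+O^*(\delta^4)=\frac{2\delta^3}{3\alpha}\,\partial_\alpha\big(\alpha w(\alpha)\big)+O^*(\delta^4). \tag{14}$$

If $e'$ is long, (14) gives $J_{ee'}=O^*(\delta^3)$. The term is then $O^*(\delta^{1+8+12+3})=O^*(\delta^{24})$.

Now let $e'$ be short, with centre $\beta$. Apply (14) in $t$ to $2/(t+t')^3$ and to its first two derivatives in $t'$, and then apply (14) in $t'$. Together with (6), this gives

$$J_{ee'}=\frac{4\delta^6}{9\alpha\beta}\,\partial_\alpha\partial_\beta\frac{2\alpha\beta}{(\alpha+\beta)^3}+O^*(\delta^7)=\frac{16}9\,\delta^6(\alpha\beta)^{-5/2}\kappa(\alpha/\beta)+O^*(\delta^7).$$

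Write $\sigma_{il}$ and $\sigma'_{jr}$ for the signs of the short gaps at $\alpha_{il}$ and $\beta_{jr}$. Inserting the amplitudes and collecting (i)–(v), we obtain

$$\Psi=\Psi_0+\sum_{e,e'\text{ touching}}S_{ee'}(\sigma_e\sigma_{e'}-1)+\delta^{23}\sum_{i,l,j,r}z_{il}\,\kappa(\alpha_{il}/\beta_{jr})\,\sigma_{il}\sigma'_{jr}+O^*(\delta^{24}), \tag{15}$$

where $\Psi_0$ does not depend on the signs.

*Step 3: the optimum.* If two touching gaps have different signs, the first sum in (15) is at most $-2\delta^{21}$. The terms after it are only $O^*(\delta^{23})$. So at an optimum all gaps of the $j$-th chain have a common sign $\sigma_j$, and the first sum vanishes.

The signs $\sigma_{il}$ can be chosen independently of each other. Maximizing over them produces the absolute values in Lemma 2.2. Hence

$$\max\Psi=\Psi_0+\delta^{23}\Big(c+4\max_\sigma\mathrm{cut}(\sigma)\Big)+O^*(\delta^{24}).$$

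We can compute $\Psi_0$ within $O^*(\delta^{24})$ in polynomial time: evaluate (13) with all signs equal to $+1$ and use (15). Let $\tilde\Psi_0$ be the resulting rational, and put

$$s=\lambda+\frac{\delta^2}2\Big(\tilde\Psi_0+\delta^{23}(c+4T-2)\Big),$$

where $\lambda$ is a rational within $\delta^{26}$ of $\ln2$. If $\Gamma$ has a cut of size at least $T$, the optimal mutual information exceeds $s+\delta^{25}/2$. Otherwise it is less than $s-\delta^{25}/2$. ∎

**Corollary 2.4** *2-SENSOR-QUANT is NP-hard, even when $W$ is a fair bit.*

**Proof.** We modify the construction. On each side, merge the two sure symbols into one *blank* symbol, and set $k=2n^2+1$. The blanks have conditional probabilities $(U_0,U_1)$ and $(V_0,V_1)$. These four numbers are $1-O^*(\delta)$, and they do not depend on the $\theta_e$ or the amplitudes. Put

$$f(t)=-h(\delta V_0t,\,V_1)/\delta,\qquad g(t)=-h(\delta U_1t,\,U_0)/\delta.$$

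Define $F$ and $G$ as in (9), with minus signs before the sums, and choose the $\theta_e$ by (11). Since $f''(t)=V_0/t-\delta V_0^2/(V_1+\delta V_0t)$, and similarly for $g$, the estimates (10) still hold.

In Step 1, the information lost under $p^0$ is now at least

$$\sum_{x,y}p^0(x,y)\,D_{\mathrm{KL}}\big(p^0_{W|x,y}\,\|\,p^0_{W|C(x),y}\big),$$

where $C(x)$ is the class of $x$. Keep only the terms in which $y$ is blank. For every non-switch $x$, such a term has weight at least $\delta/4$, and the corresponding posteriors differ pairwise by at least $\delta^2$. By Pinsker's inequality, merging two non-switch symbols again costs at least $\delta^5/8$. So the conclusion of Step 1 holds, with each blank alone in its class.

By (5), the quantity $2I(W;X_k,Y_k)/\delta^2$ equals a computable constant plus the expression (13) with its last sum negated. Step 2 therefore gives (15) with the $\delta^{23}$ term negated. Replacing every $\sigma_{il}$ by $-\sigma_{il}$ removes this sign, and Step 3 applies. ∎

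**Corollary 2.5** *Fix $\gamma>0$. For inputs of the form (2) and of length $L$, with $M=N$ part of the input, it is NP-hard to approximate the optimum of (1) or (3) within additive error $2^{-L^\gamma}$.*

**Proof.** The reductions above tolerate an error of $\delta^{25}/2=2^{-n^{O(1)}}$. Add symbols of probability zero until $2^{-L^\gamma}$ is smaller than this. Polynomially many suffice. ∎

### 2.4 An Approximation Scheme

We now show that the gap in Corollary 2.5 cannot be made much larger, unless NP has subexponential algorithms. The algorithm combines two standard ideas: trimming the states of a dynamic program, in the tradition of Ibarra and Kim [9], and low-rank approximation of a kernel between separated sets, as in the multipole method [8].

**Theorem 2.6** *For a distribution of the form (2), any $M,N$, and $0<\varepsilon<1/2$, one can find quantizers within additive error $\varepsilon$ of the optimum of (1) or (3) in time $L^{O(1)}(1/\varepsilon)^{O(\log(1/\varepsilon))}$.*

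**Proof.** We may assume $0<\pi_0<1$. In this proof, masses $m_C,m_D$ and positions $s_C,t_D\in[0,1]$ are defined by

$$(\pi_0u_0(C),\pi_1u_1(C))=m_C(s_C,1-s_C),\qquad (v_0(D),v_1(D))=m_D(1-t_D,t_D).$$

The masses total $1$ for $X$ and $2$ for $Y$. Put $K(s,t)=h\big(s(1-t),(1-s)t\big)$. This function is symmetric, takes values in $[0,\ln2]$, and is Hölder continuous with exponent $1/2$. By (5),

$$H(W|X_M,Y_N)=\sum_{C,D}m_Cm_DK(s_C,t_D),$$

$$H(W|X_M)=2\sum_Cm_CK(s_C,\tfrac12),\qquad H(W|Y_N)=\sum_Dm_DK(\pi_0,t_D).$$

*Rounding.* Divide $[0,1]$ into $B=\Theta(\varepsilon^{-2})$ equal bins. On each side, move every symbol to the mass-weighted mean position of its bin. This gives another distribution of the form (2), with the same $\pi$. Every class keeps its mass and moves by at most $1/B$. For a suitable constant in $B$, the value of every pair of quantizers changes by at most $\varepsilon/4$.

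By Lemma 2.1, we may now restrict attention to classes that are runs of consecutive nonempty bins. There are $O(B^2)$ such runs. Put $\tau=\varepsilon/(100B)$, and replace each needed value of $K$ by a rational $\hat K$ within $\tau/16$ of it. This changes the objective by at most $\tau$.

*The sweep.* List the classes of both quantizers together, in nondecreasing order of position. A *partial solution* is an initial segment of such a list. We attach three things to it.

* Its *type* records, for each side, how many bins are covered and how many classes are used. It also records the last position $\theta$. There are $B^{O(1)}$ types.
* Its *value* is the sum of the terms of the objective that involve only its own classes.
* Its *profile* is the pair of functions $t\mapsto\sum_Cm_C\hat K(s_C,t)$ and $s\mapsto\sum_Dm_D\hat K(s,t_D)$. The sums are over its own classes, and the functions are evaluated at those positions of runs that are at least $\theta$.

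Two partial solutions of the same type have the same completions. Suppose the first has at least the value of the second, and their profiles differ by at most $\tau$ in the maximum norm. The remaining masses total at most $3$. So under any completion, the first is worse than the second by at most $3\tau$.

Build partial solutions one class at a time, using at most $M$ and $N$ classes on the two sides. After each round, scan the partial solutions of each type in decreasing order of value. Keep one only if its profile is more than $\tau$ away from those already kept for that type. Finally, output the best complete solution kept.

There are at most $2B$ rounds, so trimming loses at most $6B\tau$. The total error is at most $\varepsilon/2+2\tau+6B\tau\le\varepsilon$.

*The number of states.* Let $0<\theta<1$ and $s\le\theta\le t$. Then

$$K(s,t)=(1-s)t\,\big[\psi(1+\omega)-\psi(\omega)\big],\qquad \omega=\frac{s}{1-s}\cdot\frac{1-t}{t}\in[0,1].$$

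Call a function of the form $a(s)b(t)$ a *product*. Every power of $\omega$ is a product. Also $\psi(\omega)$ is a sum of two products, since $\psi(ab)=a\psi(b)+b\psi(a)$. On $[0,1]$, the function $\psi(1+\omega)$ is within $3^{-d}$ of its Taylor polynomial of degree $d\ge1$ at $\omega=1/2$.

Hence, on $[0,\theta]\times[\theta,1]$, the kernel $K$ is within $3^{-d}$ of a sum of $d+3$ products. This also holds trivially for $\theta\in\{0,1\}$. By symmetry it holds on $[\theta,1]\times[0,\theta]$ as well.

Choose $d=O(\log(1/\tau))$ with $3^{-d}\le\tau/16$. Every profile of a given type then lies within $\tau/4$ of one fixed linear space of dimension at most $2d+6$. Profiles have norm at most $2$. The profiles kept therefore yield points of that space which lie in a ball of radius $3$ and are more than $\tau/2$ apart. Comparing volumes bounds their number by

$$(1+12/\tau)^{2d+6}=(1/\varepsilon)^{O(\log(1/\varepsilon))}.$$

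The running time is polynomial in this number, $B$ and $L$. ∎

## 3 Discussion

The rank in Theorem 2.3 is the least possible. Unless P = NP, the numbers of classes on both sides must also grow, by the remark after Lemma 2.1. The error in Corollary 2.5 cannot be raised to $2^{-L^{o(1)}}$ unless every problem in NP can be solved in time $2^{L^{o(1)}}$. It cannot be raised to an inverse polynomial unless NP has quasi-polynomial algorithms. Both statements follow from Theorem 2.6.

Algorithms for joint quantization commonly alternate between the two sides [6]. At rank two, each half-step can be solved globally, to any precision, in polynomial time. The hardness proved here comes entirely from coordinating the two quantizers.

We have proved NP-hardness, and we do not claim membership in NP. Verifying a solution against an arbitrary threshold requires an exact comparison involving a sum of logarithms. We also leave open whether the dependence on $\varepsilon$ in Theorem 2.6 can be made polynomial. Our lower bound does not exclude this.
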